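\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\newenvironment{proof}{\noindent{\it Proof: }}{\hfill$\blacksquare$\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{X Networks without Large Bicliques -- Worst Case Capacity\\ and Approximate Equivalence to Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An X network is an index coding problem with an independent message on every link of a bipartite topology. Maleki, Cadambe and Jafar showed that the infinite linear array in which each destination hears $L$ consecutive sources has capacity $\frac{2}{L(L+1)}$ per message. We show that this rate is achievable on every finite topology in which no biclique has more than $L+1$ nodes, by a scalar linear code over any field with at least $L^4$ elements. It is the exact worst case capacity of this class. The optimality of linear codes does not extend to the class. As $L$ grows, its $L$-regular members reproduce the symmetric capacity of any groupcast index coding problem, up to a known scale factor and an arbitrarily small error, simultaneously for unrestricted codes and for linear codes over every finite field. Hence, for infinitely many $L$, non-linear codes outperform all vector linear codes on some such network by a factor $(\log L)^{\Omega(1)}$. As part of the proof, we show that the groupcast to unicast equivalence of Maleki et al.\ needs no auxiliary messages, which answers one of their questions.
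\end{abstract}

\section{Introduction}

When a capacity problem resists solution in general, much can be learned from its most symmetric instances, provided one can tell which features of their solutions are due to the symmetry. For the index coding problem of Birk and Kol \cite{BK}, several symmetric instances were solved through interference alignment by Maleki, Cadambe and Jafar \cite{MCJ}. One of them is an X network on an infinite line, where each destination hears $L$ consecutive sources and desires one message from each. A destination hears $L^2$ messages, yet a linear code serves all destinations in $L(L+1)/2$ channel uses, and no code does better \cite[Theorem 7]{MCJ}.

This paper asks how much of that result survives when the line is replaced by another topology. We find that the rate remains achievable whenever no fully connected subnetwork has more than $L+1$ nodes. Under the same condition, however, and even for regular topologies, linear codes can miss capacity by a factor that is unbounded as $L$ grows. X networks with general topologies arise in the following two settings.

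\subsection{X Networks -- Cellular Downlinks}
Suppose that every base station has a message for every user within its range, and knows the connectivity but not the channel coefficients. A base station that is out of range plays the role of an antidote, i.e., of side information. A linear index code over the complex field then gives a blind interference alignment scheme, provided the channels stay constant over the code block and are known to the users \cite{MCJ,Jafar}. Real layouts are irregular, so it is useful to have rate guarantees that depend only on how much the coverage regions overlap.

\subsection{X Networks -- Cache Aided Delivery}
In coded caching \cite{MN}, suppose that all files are cut into the same number of equal packets, that each user stores the same packet positions of every file, and that the users request distinct files. Regard packet positions as sources, and link each user to the positions that it does not store. The delivery problem is exactly the X network on this topology, with equal rates. Our results therefore also apply to delivery for a given placement of this kind.

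\section{X Networks -- Problem Formulation}\label{sec:form}

A groupcast index coding problem $P$ has $M$ independent uniform messages $W_1,\ldots,W_M$ and $K$ demands. Demand $k$ asks for $W_{m(k)}$ and has an interference set $I_k\subseteq[M]\setminus\{m(k)\}$, where $[M]=\{1,\ldots,M\}$. The messages outside $I_k\cup\{m(k)\}$ are its antidotes. A destination that desires several messages is listed once for each of them. Every message is demanded at least once, and the problem is \emph{unicast} if every message is demanded exactly once.

A code maps the messages to a word $S^n\in\mathcal{S}^n$ over a finite alphabet, from which each demand is to be decoded with the help of its antidotes. Entropies are taken to base $|\mathcal{S}|$, and the rates are $R_m=H(W_m)/n$. The capacity region is the closure of the set of achievable rate tuples. It is the same under zero error and under vanishing error \cite{LE}, so our outer bounds consider only zero error codes. A code is \emph{linear} over $\F=\mathcal{S}$ if the messages are vectors over $\F$ and $S^n=\sum_m{\bf V}_mW_m$. It is \emph{scalar} if each message is one symbol. A linear code over a finite extension of $\F$ is also a linear code over $\F$ with the same rates.

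A \emph{coding class} $\tau$ is either the class of all codes or the class of linear codes over one finite field. We write $\mathcal{C}_\tau(P)$ for the corresponding closed convex rate region, $C_\tau(P)$ for its largest symmetric rate, and $\beta_\tau(P)=1/C_\tau(P)$. Thus $1\le\beta_\tau(P)\le M$. The subscript is omitted for the class of all codes, and is $\F$ for linear codes over $\F$.

\begin{definition}{--- \bf X Network}\\
Let $G$ be a finite bipartite graph between sources and destinations with at least one link, and let $\N(v)$ be the set of neighbors of node $v$. The X network $G$ is the unicast problem with one message $W_{s,d}$ for each link $(s,d)$. This message is desired by $d$, whose antidotes are all the messages of the sources outside $\N(d)$. The network is $L$-regular if every node has $L$ neighbors.
\end{definition}

\begin{definition}{--- \bf The Class $\X_L$}\\
A biclique consists of a nonempty set of sources and a nonempty set of destinations with all links between them present. The class $\X_L$ consists of the X networks in which every biclique has at most $L+1$ nodes.
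\end{definition}

A node and its neighbors form a biclique. So all degrees in $\X_L$ are at most $L$, and $L+1$ is the smallest bound that an $L$-regular network can satisfy.

We use three elementary facts, each valid in every coding class.
\begin{itemize}
\item[(F1)] Deleting messages, together with their demands, does not increase $\beta_\tau$. (Fix them to constants.)
\item[(F2)] If the messages are partitioned, then $\beta_\tau$ is at most the sum of its values on the parts. (Serve the parts in turn.)
\item[(F3)] Several copies of a problem, with no interference between copies, have the same $\beta_\tau$ as one copy. (Add the codewords.)
\end{itemize}

\noindent{\it Notation:} For a code and a set $A$ of message indices, let
$$r(A)=H(S^n\mid W_{A^c}),\qquad r(A\mid B)=r(A\cup B)-r(B).$$
For a linear code, $r(A)$ is the dimension spanned by the precoding vectors of the messages in $A$. For any code, $r$ is nondecreasing, $r(\emptyset)=0$ and $r\le n$. It is submodular because $r(A)=H(S^n,W_{A^c})-H(W_{A^c})$ and the messages are independent. For a zero error code and any $B\subseteq I_k$,
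\begin{equation}\label{eq:decode}
r(\{m(k)\}\mid B)=I\big(W_{m(k)};S^n\mid W_{(B\cup\{m(k)\})^c}\big)=nR_{m(k)},
\end{equation}
since the conditioning includes all antidotes of demand $k$.

\section{Interference Alignment in X Networks}
Two examples introduce the ideas behind our constructions.

\subsection{Example 1: Sources as lines in the plane}
Consider a $3$-regular network in $\X_3$. Each destination hears 9 messages and desires 3. To achieve rate $1/6$, its 6 interfering messages must align in 3 dimensions.

The polynomials in $x,y$ of degree at most 2 form a 6 dimensional space. We take its dual as the signal space, so that a signal is a linear functional and a receiver combining vector is a polynomial. Assign a line in the plane to each source. A source sends only functionals that depend on the restriction of a polynomial to its line. A destination that hears $s,s',s''$ can then null everything sent by $s'$ and $s''$ by using the product of the equations of their two lines.

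It remains to separate the three messages of $s$. On the line of $s$, its three destinations use three quadratics in one variable, whose roots are the points where the other lines cross it. If these quadratics are independent, then $s$ can precode along their dual basis. There are two evident obstacles. Two quadratics may have the same pair of roots, or all three may share a root. Each obstacle corresponds to a biclique with 5 nodes, which is excluded. We will see that for generic lines there is no other obstacle.

This covers the five cell network of \cite[Section 3.3]{MCJ}. It also covers the \emph{Fano network}, whose 7 sources and 7 destinations are the points and lines of the Fano plane, linked by incidence.

\subsection{Example 2: An interference link that carries almost no traffic}
A general index coding problem has links that carry only interference, whereas every link of an X network brings a new message. Consider two fully connected clusters. The first has one source and $\rho$ destinations. The second has $\rho$ sources and one destination. Each carries $\rho$ messages. Now link the source of the first cluster to the destination of the second. All $\rho$ messages of the first cluster interfere with the second, and only one message has been added.

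For large $\rho$ this behaves like a pure interference link. It works in one direction only, since the reverse connection would add $\rho^2$ messages. We will therefore show that any index coding problem can be approximated by one in which all interference flows in one direction.

\section{Background and Results}

\subsection{Worst Case Capacity of X Networks without Large Bicliques}
When all degrees are at most $L$, rate $1/L^2$ is achievable with an MDS code, by letting each destination resolve everything it hears. This is optimal for the fully connected network with $L$ sources and $L$ destinations. Yi, Sun, Jafar and Gesbert \cite{YSJG} showed that orthogonal scheduling achieves the whole capacity region of an X network exactly when the topology is chordal bipartite. This includes linear arrays but not rings. Maleki et al.\ \cite{MCJ} achieved rate $\frac{2}{L(L+1)}$ on the ring with five cells and $L=3$, and asked about other finite rings. The case $L=2$ appears in \cite{Jafar,YSJG}. A positive answer for every ring with more than $L$ cells follows from the recent multi-access caching scheme of Wan, Wei, Cheng and Caire \cite[Theorem 1 with $t=1$]{WWCC}, which is designed for a cyclic placement.

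Our first result needs neither a cyclic structure nor regularity.

\begin{theorem}\label{thm:worst}
Every network in $\X_L$ achieves rate $\frac{2}{L(L+1)}$ per message with a scalar linear code over any field with at least $L^4$ elements. For every coding class $\tau$,
$$\min_{G\in\X_L}C_\tau(G)=\frac{2}{L(L+1)}.$$
For each $L\geq2$, there is a network with degrees at most $L$ and no biclique of more than $L+2$ nodes whose symmetric capacity is strictly smaller.
\end{theorem}

In particular, hearing consecutive sources is a worst case among shift invariant patterns on long rings.

\begin{corollary}\label{cor:shift}
Let $\Lambda\subseteq\{0,\ldots,\Delta\}$ have $L$ elements, and let $K>\Delta$. Consider the network with $K$ sources and $K$ destinations in which $\N(d)=d+\Lambda$ modulo $K$. Rate $\frac{2}{L(L+1)}$ per message is achievable if (i) $K>2\Delta$, or (ii) $K$ is a prime larger than $L$, or (iii) $\Lambda=\{0,\ldots,L-1\}$ and $K>L$. In case (iii) it is the symmetric capacity.
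\end{corollary}

Case (iii) recovers the ring result of \cite{WWCC}. Theorem \ref{thm:worst} is derived from the following more general statement, with $c=L$ and $\delta=1$.

\begin{theorem}\label{thm:profile}
Let $L\ge1$, $\delta\ge0$ and $c>(L-1)\delta$ be integers, and let $c_j=c-(j-1)\delta$. Suppose that each destination of an X network hears at most $L$ sources, and that any $j$ sources have at most $c_j$ common destinations, for each $j\in[L]$. Then the network has a scalar linear code of length
$$n=c_1+\cdots+c_L=Lc-\delta\,\frac{L(L-1)}{2}$$
over any field with at least $(cL)^2$ elements. For each choice of $L,\delta,c$, some network satisfying these conditions has symmetric capacity exactly $1/n$.
\end{theorem}

The field size does not depend on the size of the network, and the construction also works over the complex field. Products of lines, as in Example 1, are familiar from Chung--Yao interpolation \cite{CY}, and subspaces with the same intersection pattern as our signal spaces occur in minimum bandwidth regenerating codes \cite{RSK}. To handle arbitrary topologies, we observe that the bound on common destinations is, at each source, the hypothesis of the GM-MDS theorem. That theorem was conjectured by Dau, Song and Yuen \cite{DSY} and proved by Lovett \cite{Lovett} and by Yildiz and Hassibi \cite{YH}.

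One might expect $c_1+\cdots+c_L$ channel uses to suffice for any sequence of bounds $c_j$. The Fano network has $(c_1,c_2,c_3)=(3,1,1)$, and shows that this is false.

\begin{theorem}\label{thm:fano}
The symmetric capacity of the Fano network lies between $1/6$ and $4/21$. In particular, rate $1/5$ is not achievable.
\end{theorem}

These results are proved in Section \ref{sec:worst}.

\subsection{Groupcast to Unicast Equivalence without Auxiliary Messages}
Construction 1 of \cite{MCJ} converts a groupcast problem into a unicast problem by giving each demand its own copy of the desired message. It then adds auxiliary messages, of rates $1-R_m$, which force the copies to align. Because of these unequal rates, it does not settle questions about symmetric capacity \cite{SSA}. Maleki et al.\ asked whether the copies could achieve a larger minimum rate if the auxiliary messages were left out. We show that they cannot.

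\begin{construction}\label{con:unicast}
Given a groupcast problem $P$, the unicast problem $\overline{P}$ has a message $\overline{W}_k$ for each demand $k$ of $P$. The interference set for $\overline{W}_k$ is $\overline{I}_k=\{k':m(k')\in I_k\}$.
\end{construction}

\begin{theorem}\label{thm:aux}
For every groupcast problem $P$ and every coding class $\tau$,
$$(R_m)_{m\in[M]}\in\mathcal{C}_\tau(P)\quad\Longleftrightarrow\quad(R_{m(k)})_{k\in[K]}\in\mathcal{C}_\tau(\overline{P}).$$
In particular, $C_\tau(\overline{P})=C_\tau(P)$.
\end{theorem}

The forward implication is the argument of \cite{MCJ}; see also the discussion of shared requests by Lubetzky and Stav \cite[Section 4]{LS}. For the reverse implication we do not try to make the copies align. We treat all copies of a message as one channel input, and choose a new code on that input which all of their destinations can decode. The proof is in Section \ref{sec:aux}.

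\subsection{Approximate Equivalence and Insufficiency of Linear Codes for X Networks}
El Rouayheb, Sprintson and Georghiades \cite{ESG} showed that vector linear codes are insufficient for groupcast index coding, and Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained a polynomial gap. Insufficiency was carried over to the unicast capacity region in \cite{MCJ}, and to unicast symmetric capacity by Sharififar, Sadeghi and Aboutorab \cite{SSA}. These constructions choose the demands and the antidotes separately. In an X network with equal rates there is no such freedom, since the topology determines both. We show that, after rescaling, this restriction can be overcome to any accuracy.

\begin{theorem}\label{thm:equiv}
For every groupcast problem $P$ with $M$ messages and every $0<\epsilon\le1$, there are positive integers $L,T$ and an $L$-regular network $G\in\X_L$ such that
$$\left|\frac{\beta_\tau(G)}{T}-\beta_\tau(P)\right|\le\epsilon$$
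for all coding classes $\tau$ simultaneously. The construction is explicit, and $\log L=O\big(\frac{M^2}{\epsilon}(M+\log\frac1\epsilon)\big)$.
\end{theorem}

\begin{corollary}\label{cor:gap}
There is a constant $\gamma>0$ such that, for infinitely many $L$, some $L$-regular network $G\in\X_L$ satisfies $C(G)\ge(\log L)^\gamma\,C_\F(G)$ for every finite field $\F$.
\end{corollary}

In caching terms, there are uncoded placements, identical across files and with equal cache sizes, for which non-linear delivery of distinct requests outperforms all linear delivery by an arbitrarily large factor. The proofs are in Section \ref{sec:equiv}.

\section{Proof of Theorems \ref{thm:worst}--\ref{thm:fano}: Worst Case Capacity}\label{sec:worst}

\subsection{Achievability}
We use the GM-MDS theorem in its Reed--Solomon form.

\begin{lemma}[\cite{Lovett,YH}]\label{lem:gm}
Let $Y$ be a finite set with $|Y|\ge c$, and let $Z_1,\ldots,Z_c\subseteq Y$ satisfy
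\begin{equation}\label{eq:gm}
|J|+\Big|\bigcap_{i\in J}Z_i\Big|\le c\qquad\mbox{for every nonempty }J\subseteq[c].
\end{equation}
Over any field $\F$ with at least $|Y|+c-1$ elements, there are distinct points $\alpha_z\in\F$, $z\in Y$, and linearly independent polynomials $p_1,\ldots,p_c\in\F[x]$ of degree less than $c$, such that $p_i(\alpha_z)=0$ for all $z\in Z_i$.
\end{lemma}

Consider a network and a field $\F$ as in Theorem \ref{thm:profile}, and discard isolated nodes. Call two distinct sources \emph{adjacent} if they have a common destination. Each source is adjacent to at most $c(L-1)$ others. The next lemma assigns a curve $y=g_s(x)$ to each source.

\begin{lemma}\label{lem:curves}
There are polynomials $g_s\in\F[x]$ of degree at most $\delta$, one for each source, and $q_{s,d}\in\F[x]$ of degree less than $c-(|\N(d)|-1)\delta$, one for each link, such that for every source $s$ the polynomials
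\begin{equation}\label{eq:f}
f_{s,d}=q_{s,d}\prod_{s'\in\N(d)\setminus\{s\}}(g_s-g_{s'}),\qquad d\in\N(s),
\end{equation}
are linearly independent.
\end{lemma}

\begin{proof}
We first choose the $q_{s,d}$, separately for each source $s$. Let $Y$ contain the pairs $(s',i)$ with $s'$ adjacent to $s$ and $i\in[\delta]$. There are at most $c(L-1)\delta\le c(c-1)$ such pairs. Add unused elements so that $|Y|=c^2-c+1$. Then $|Y|\ge c$ and $|Y|+c-1=c^2\le|\F|$. Define
$$Z_d=(\N(d)\setminus\{s\})\times[\delta],\qquad d\in\N(s).$$
Let $J\subseteq\N(s)$ be nonempty, and let $j\in[L]$ be the number of sources heard by all destinations in $J$. The sets $Z_d$, $d\in J$, have $(j-1)\delta$ common elements, and the hypothesis gives $|J|\le c-(j-1)\delta$. This is (\ref{eq:gm}). If $|\N(s)|<c$, add empty sets to obtain $c$ sets, which preserves (\ref{eq:gm}).

Lemma \ref{lem:gm} gives points $\alpha_z$ and independent polynomials $p_d$, $d\in\N(s)$. Put $h_{s'}=\prod_{i\in[\delta]}(x-\alpha_{(s',i)})$. Since the points are distinct, we can write
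$$p_d=q_{s,d}\prod_{s'\in\N(d)\setminus\{s\}}h_{s'},$$
and this defines $q_{s,d}$ with the required degree bound.

Now keep all $q_{s,d}$ fixed, and regard the coefficients of all $g_s$ as variables. For a given source $s$, the substitution $g_s=0$, $g_{s'}=-h_{s'}$ turns (\ref{eq:f}) into the independent polynomials $p_d$. Hence the coefficient matrix of (\ref{eq:f}) has a minor $\Phi_s$ of order $|\N(s)|$ that is a nonzero polynomial in the variables. Its degree is at most $c(L-1)$. A coefficient of $g_{s'}$ occurs in $\Phi_s$ only if $s$ equals $s'$ or is adjacent to it. So the degree of the nonzero polynomial $\prod_s\Phi_s$ in any one variable is at most
$$\big(1+c(L-1)\big)\,c(L-1)<(cL)^2\le|\F|.$$
It is therefore nonzero at some point over $\F$, and this point defines the $g_s$.
\end{proof}

Let $\mathcal{P}$ be the span of the monomials $x^iy^j$ with $0\le j<L$ and $0\le i<c-j\delta$. Its dimension is $n$. The signal space is the dual space $\mathcal{P}^*\cong\F^n$. For $u\in\mathcal{P}$, the restriction $u(x,g_s(x))$ has degree less than $c$.

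By Lemma \ref{lem:curves}, there are linear functionals $\theta_{s,d}$ on the polynomials of degree less than $c$ such that, for $d,d'\in\N(s)$, the value $\theta_{s,d'}(f_{s,d})$ is 1 if $d'=d$ and 0 otherwise. Define the precoding vectors ${\bf V}_{s,d}\in\mathcal{P}^*$ and the combining vectors $u_{s,d}$ by
$${\bf V}_{s,d}(u)=\theta_{s,d}\big(u(x,g_s(x))\big),\qquad
u_{s,d}(x,y)=q_{s,d}(x)\prod_{s'\in\N(d)\setminus\{s\}}\big(y-g_{s'}(x)\big).$$
The degree of $u_{s,d}$ in $y$ is less than $L$. If $x$ has weight 1 and $y$ has weight $\delta$, its weighted degree is less than $c$. Thus $u_{s,d}\in\mathcal{P}$.

The transmitted word is $S^n=\sum_{(s,d)}W_{s,d}{\bf V}_{s,d}$. To decode $W_{s,d}$, destination $d$ subtracts its antidotes and evaluates the remaining functional at $u_{s,d}$. It obtains
$$\sum_{s'\in\N(d)}\ \sum_{d'\in\N(s')}W_{s',d'}\,\theta_{s',d'}\big(u_{s,d}(x,g_{s'}(x))\big).$$
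For $s'\ne s$ the restriction of $u_{s,d}$ is zero, and for $s'=s$ it is $f_{s,d}$. The sum is therefore $W_{s,d}$. This proves achievability in Theorem \ref{thm:profile}.

\subsection{Outer Bound}
For positive integers $c_1\ge\cdots\ge c_L$, the \emph{staircase} has sources $s_1,\ldots,s_L$ and destinations $d_1,\ldots,d_{c_1}$, with $s_j$ linked to $d_i$ whenever $i\le c_j$. Any network $G$ containing these links satisfies
\begin{equation}\label{eq:stair}
\beta(G)\ge c_1+\cdots+c_L.
\end{equation}
This is the successive decoding argument of \cite{MCJ}. Delete all messages outside the staircase. If the messages of $s_j$ are antidotes at $d_i$, then $c_j<i$, so they are all addressed to destinations before $d_i$. Running the decoders of $d_1,d_2,\ldots$ in order thus recovers all $c_1+\cdots+c_L$ messages from $S^n$ alone, which gives (\ref{eq:stair}).

In the staircase itself, any $j$ sources include one of index at least $j$, so they have at most $c_j$ common destinations. This completes the proof of Theorem \ref{thm:profile}.

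\subsection{Proof of Theorem \ref{thm:worst} and Corollary \ref{cor:shift}}
A network lies in $\X_L$ exactly when it satisfies the hypothesis of Theorem \ref{thm:profile} with $c=L$ and $\delta=1$. This gives the first two claims of Theorem \ref{thm:worst}, using an extension field when $\F$ is small. For the last claim, take the staircase with $c_1=L$ and $c_j=L+2-j$ for $2\le j\le L$. Its degrees are at most $L$, its bicliques have at most $L+2$ nodes, and (\ref{eq:stair}) gives $\beta\ge\frac{L(L+1)}{2}+L-1$.

For Corollary \ref{cor:shift}, let the sources $A$ and destinations $B$ form a biclique, so that $A-B\subseteq\Lambda$ modulo $K$. It suffices to show that $|A|+|B|\le L+1$.

(i) Translate so that $0\in B$, and represent $A$ by integers in $\Lambda$. Fix $a_0\in A$, and represent each $b\in B$ by the integer with $a_0-b\in\Lambda$. Each difference $a-b$ lies in $[-\Delta,2\Delta]$ and is congruent to an element of $\Lambda$. Since $K>2\Delta$, it equals that element. Over the integers, $|A|+|B|-1\le|A-B|\le L$.

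(ii) The Cauchy--Davenport inequality gives $\min(K,|A|+|B|-1)\le|A-B|\le L<K$.

(iii) Each destination in $B$ misses an arc of $K-L$ sources. These arcs are distinct and avoid $A$. Cutting the ring at a point of $A$ turns them into distinct intervals of equal length, so they cover at least $K-L+|B|-1$ sources. Hence $|A|\le L+1-|B|$. In this case the sources $s_j=L-j$ and destinations $d_i=i-1$ contain the staircase with $c_j=L+1-j$, so the rate is optimal.

\subsection{Proof of Theorem \ref{thm:fano}}
The Fano network lies in $\X_3$, so rate $1/6$ is achievable. For the outer bound, take a zero error code with symmetric rate $1/(5+\eta)$, and divide $r$ by the entropy of one message. Then $r\le5+\eta$, and the right side of (\ref{eq:decode}) becomes 1.

Let $E_s$ be the set of three messages of point $s$, and let $J_d$ be the set of six undesired messages heard by line $d$. Adding the three desired messages to $J_d$ one at a time, (\ref{eq:decode}) gives $r(J_d)\le2+\eta$. For a point $t$ on $d$, the set $J_d\cap E_t$ consists of two messages of the same source, so $r(J_d\cap E_t)=2$, again by (\ref{eq:decode}). By submodularity,
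$$r(J_d\mid E_t)\le r(J_d\mid J_d\cap E_t)\le\eta.$$
If the points $s,t,u$ are not collinear, then $E_s\subseteq J_{st}\cup J_{su}$, where $st$ is the line through $s$ and $t$. Therefore $r(E_s\mid E_t\cup E_u)\le2\eta$. Now take a line $\{t,u,w\}$ and a point $s$ outside it. Neither $s,t,u$ nor $w,s,t$ are collinear, so
$$1\le r(E_w\mid E_t\cup E_u)\le r(E_s\mid E_t\cup E_u)+r(E_w\mid E_s\cup E_t)\le4\eta.$$
The first inequality is (\ref{eq:decode}) for the message from $w$ to the line $\{t,u,w\}$. Thus $5+\eta\ge21/4$.

\section{Proof of Theorem \ref{thm:aux}: Equivalence without Auxiliary Messages}\label{sec:aux}

\subsection{From Groupcast to Unicast}
Take a zero error code for $P$. Regard each message set as an abelian group, using vector addition for linear codes, and apply the encoder to $W_m=\sum_{k:m(k)=m}\overline{W}_k$. Demand $k$ of $\overline{P}$ can compute all antidotes of demand $k$ of $P$, so it recovers $W_{m(k)}$. It knows every other term of that sum, and so obtains $\overline{W}_k$.

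\subsection{From Unicast to Groupcast}
The following lemma builds a code for one problem from the encoder of another. Its non-linear part is the standard random coding argument in which interference is treated as noise; cf.\ \cite{AK}.

\begin{lemma}\label{lem:group}
Consider an encoder of class $\tau$ and length $n$, with messages indexed by a set $\Omega$, and let $r$ be as in Section \ref{sec:form}. Let $P$ be any groupcast problem, let $B_1,\ldots,B_M\subseteq\Omega$ be disjoint, and write $B_I=\bigcup_{m\in I}B_m$. Then $\mathcal{C}_\tau(P)$ contains the tuple
$$R_m=\frac1n\min_{k:m(k)=m}r(B_m\mid B_{I_k}),\qquad m\in[M].$$
\end{lemma}

\begin{proof}
Suppose first that $\tau$ is the class of linear codes over $\F$. Let $\mathcal{V}_m$ be the span of the precoding vectors of $B_m$. For each $k$ with $m(k)=m$, the image of $\mathcal{V}_m$ modulo $\sum_{j\in I_k}\mathcal{V}_j$ has dimension at least the integer $nR_m$. Form $nR_m$ linear combinations of a basis of $\mathcal{V}_m$. They are independent modulo that sum whenever a certain nonzero polynomial in their coefficients does not vanish. Over a large enough finite extension of $\F$, we can satisfy this condition for all $k$ at once. Use the combinations as precoding vectors for message $m$ of $P$. The interference at demand $k$ stays inside $\sum_{j\in I_k}\mathcal{V}_j$, so every demand is decodable.

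For the class of all codes, use the encoder on $N$ blocks. Draw $N$ independent samples of the inputs outside $B_{[M]}$ and reveal them to all nodes. For each $m$, independently draw a codebook of rate less than $R_m$ per channel use, or with a single word if $R_m=0$. Each of its words consists of $N$ independent samples of $W_{B_m}$. Message $m$ of $P$ selects a word of codebook $m$, and the selected words are fed to the encoder block by block.

In each block, demand $k$ knows $Y=(S^n,W_{\Omega\setminus(B_m\cup B_{I_k})})$, where $m=m(k)$. Averaged over the random draws, the pairs $(W_{B_m},Y)$ are i.i.d.\ across blocks, and the other words of codebook $m$ are independent of the observations. Since
$$I(W_{B_m};Y)=r(B_m\mid B_{I_k})\ge nR_m,$$
joint typicality decoding has vanishing error probability as $N\to\infty$. A union bound over the $K$ demands shows that some realization of the draws serves them all.
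\end{proof}

Now take a zero error code for $\overline{P}$ with rates $\overline{R}_k$, and let $B_m=\{k:m(k)=m\}$. Then $B_{I_k}=\overline{I}_k$. By monotonicity and (\ref{eq:decode}),
$$r(B_{m(k)}\mid B_{I_k})\ge r(\{k\}\mid\overline{I}_k)=n\overline{R}_k.$$
By Lemma \ref{lem:group}, the rates $R_m=\min_{k:m(k)=m}\overline{R}_k$ are achievable for $P$ in the same coding class. Taking closures proves Theorem \ref{thm:aux}.

\section{Proof of Theorem \ref{thm:equiv}: Approximate Equivalence with X Networks}\label{sec:equiv}

Remove repeated demands from $P$, so that $K\le M2^{M-1}$, and pass to the unicast problem $\overline{P}$. We then make the interference flow in one direction, realize the result as an X network, and make that network regular. None of these steps depends on the coding class.

\subsection{Interference in One Direction}
\begin{construction}
For an integer $Q\ge1$, the unicast problem $P_Q$ has messages $W_{k,\ell}$ for $k\in[K]$ and $\ell\in[Q]$. The interference set for $W_{k,\ell}$ is $\overline{I}_k\times[\ell-1]$.
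\end{construction}

Thus a message suffers interference only from lower layers. The space occupied by the first $\ell$ layers of an interference set grows with $\ell$, but its total growth is at most $n$. In a typical layer it is nearly unchanged, and avoiding the interference from lower layers is then nearly the same as avoiding it from the current layer as well.

\begin{lemma}\label{lem:layers}
For every coding class, $C_\tau(\overline{P})\le C_\tau(P_Q)\le C_\tau(\overline{P})+1/Q$.
\end{lemma}

\begin{proof}
For the first inequality, apply a zero error code for $\overline{P}$ to the sums $\sum_\ell W_{k,\ell}$. Demand $(k,\ell)$ can compute the antidotes of demand $k$, and knows all other terms of its own sum.

For the second, take a zero error code for $P_Q$ with all rates at least $R$, and put $\phi_k(\ell)=r(\overline{I}_k\times[\ell])$. Then $\phi_k(0)=0$ and $\phi_k(Q)\le n$. For each $\ell\in[Q]$, apply Lemma \ref{lem:group} to $\overline{P}$ with $B_k=\{k\}\times[\ell]$. It shows that $\mathcal{C}_\tau(\overline{P})$ contains the tuple $(R^{(\ell)}_k)_{k\in[K]}$ with
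\begin{align*}
nR^{(\ell)}_k&=r\big((\overline{I}_k\cup\{k\})\times[\ell]\big)-\phi_k(\ell)\\
&\ge r\big(\{(k,\ell)\}\cup(\overline{I}_k\times[\ell-1])\big)-\phi_k(\ell)\\
&\ge nR+\phi_k(\ell-1)-\phi_k(\ell).
\end{align*}
The last step uses (\ref{eq:decode}). By convexity, the average of these $Q$ tuples also lies in $\mathcal{C}_\tau(\overline{P})$. The sum over $\ell$ telescopes, so each coordinate of the average is at least $R-1/Q$.
\end{proof}

\subsection{Realization as an X Network}
\begin{construction}
Let $\mu,\rho$ be positive integers. The X network $G_0$ has a cluster for each $(k,\ell)\in[K]\times[Q]$, consisting of $\mu\rho^{\ell-1}$ sources and $\mu\rho^{Q-\ell}$ destinations. Each destination of cluster $(k,\ell)$ hears all sources of its own cluster and of the clusters in $\overline{I}_k\times[\ell-1]$, and no others.
\end{construction}

Every cluster has the same number $T=\mu^2\rho^{Q-1}$ of internal links.

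\begin{lemma}\label{lem:clusters}
For every coding class, $T\beta_\tau(P_Q)\le\beta_\tau(G_0)\le T\beta_\tau(P_Q)+(KQ)^2T/\rho$.
\end{lemma}

\begin{proof}
First keep only the messages on internal links, and identify the $T$ messages of cluster $(k,\ell)$, taken together, with $W_{k,\ell}$. Every destination of this cluster has exactly the antidotes of demand $(k,\ell)$ of $P_Q$. So a code for $P_Q$ lets each such destination decode all $T$ messages. Conversely, given a code for the internal messages, demand $(k,\ell)$ can run all decoders of the cluster and recover $W_{k,\ell}$. The internal messages therefore form a problem with $\beta_\tau=T\beta_\tau(P_Q)$, and (F1) gives the lower bound.

The number of links from a cluster in layer $\ell'$ to a cluster in layer $\ell>\ell'$ is at most $\mu^2\rho^{Q-1+\ell'-\ell}\le T/\rho$. There are at most $(KQ)^2$ pairs of clusters. Sending the messages on these links uncoded, (F2) gives the upper bound.
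\end{proof}

\subsection{Making the Network Regular}
\begin{lemma}\label{lem:regular}
Let $G_0$ be an X network with node set $V$, and let $L\ge\max(|V|,3)$. There is an $L$-regular network $G\in\X_L$ such that $\beta_\tau(G_0)\le\beta_\tau(G)\le\beta_\tau(G_0)+2L$ for every coding class.
\end{lemma}

\begin{proof}
Let $V'=\{v':v\in V\}$ be a copy of $V$ in which sources and destinations exchange roles. Define a bipartite multigraph $H$ on $V\cup V'$ as follows. Join $v$ to $v'$ by $L-\deg_{G_0}(v)$ parallel edges, and join $u'$ to $v'$ for each link $uv$ of $G_0$. Together, $G_0$ and $H$ give every node degree $L$. By K\"onig's edge coloring theorem, $H$ has a proper edge coloring with colors in $[L]$.

The nodes of $G$ are the pairs $(v,z)$ with $v\in V\cup V'$ and $z\in\F_2^L$. The nodes with a given $z$ form a \emph{sheet}. For every $z$, there are two kinds of links:
\begin{itemize}
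\item an \emph{inner} link from $(s,z)$ to $(d,z)$, for each link $(s,d)$ of $G_0$;
\item an \emph{outer} link from $(s,z)$ to $(d,z+e_i)$, for each edge $(s,d)$ of $H$ with color $i$, where $e_i$ is the $i$th unit vector.
\end{itemize}
The graph $G$ is simple and $L$-regular. Each node has at most one neighbor in any sheet other than its own.

\emph{Rates.} Since $H$ has no edge within $V$, the messages on inner links form $2^L$ copies of $G_0$ with no interference between copies. By (F3), they form a problem with $\beta_\tau=\beta_\tau(G_0)$, and (F1) gives the lower bound. Divide the outer links into $2L$ groups, according to their color $i$ and the bit $z_i$ at their source. Within a group, every source differs from every destination in bit $i$. Only links of color $i$ change this bit, and each node has at most one such link. So no two messages of a group interfere, and one channel use serves the group. Now (F2) gives the upper bound.

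\emph{Bicliques.} A biclique with a single node on one side has at most $L+1$ nodes. Consider one with at least two nodes on each side. Suppose that two nodes on one side share a sheet. Then the whole other side lies in that sheet, and by the same reasoning so does the whole biclique. Its links are then inner links, so it has at most $|V|\le L$ nodes. Otherwise, the nodes on each side lie in distinct sheets. At most two binary vectors are within Hamming distance 1 of two given distinct vectors. Hence each side has two nodes, and $4\le L+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv} and Corollary \ref{cor:gap}}
Choose
$$Q=\left\lceil\frac{M^2}{\epsilon}\right\rceil,\qquad
\rho=\left\lceil\frac{2(KQ)^2}{\epsilon}\right\rceil,\qquad
\mu=\left\lceil\frac{8KQ}{\epsilon}\right\rceil,\qquad
L=2KQ\mu\rho^{Q-1}.$$
Then $L\ge3$ and $G_0$ has at most $L$ nodes. Let $G$ be the network given by Lemma \ref{lem:regular}. Fix a coding class, and write $b=\beta_\tau(P)$. By Theorem \ref{thm:aux}, $\beta_\tau(\overline{P})=b\le M$. Lemma \ref{lem:layers} gives
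$$b\ge\beta_\tau(P_Q)\ge\frac{b}{1+b/Q}\ge b-\frac{b^2}{Q}\ge b-\epsilon.$$
Since $2L/T=4KQ/\mu$, Lemmas \ref{lem:clusters} and \ref{lem:regular} give
$$\beta_\tau(P_Q)\le\frac{\beta_\tau(G)}{T}\le\beta_\tau(P_Q)+\frac{(KQ)^2}{\rho}+\frac{4KQ}{\mu}\le\beta_\tau(P_Q)+\epsilon.$$
Thus $|\beta_\tau(G)/T-b|\le\epsilon$. Finally, $\log L=O(Q\log(2KQ/\epsilon))$ and $\log K=O(M)$. This proves Theorem \ref{thm:equiv}.

For Corollary \ref{cor:gap}, we use the result of Blasiak et al.\ \cite[Theorem 1.2 and Section 6]{BKL}. It provides constants $a,\gamma_0>0$ and groupcast problems $P$, with arbitrarily large numbers $M$ of messages, such that $\beta_\F(P)\ge aM^{\gamma_0}\beta(P)$ for every finite field $\F$. Apply Theorem \ref{thm:equiv} with $\epsilon=1/2$. Since $\beta_\F(P)\ge\beta(P)\ge1$,
$$\frac{C(G)}{C_\F(G)}\ge\frac{\beta_\F(P)-1/2}{\beta(P)+1/2}\ge\frac{\beta_\F(P)}{3\beta(P)}\ge\frac{a}{3}M^{\gamma_0}.$$
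Here $L\ge M$ and $\log L=O(M^3)$. So any positive $\gamma<\gamma_0/3$ works once $M$ is large.

\section{Conclusion}
The rate $\frac{2}{L(L+1)}$, first found for a linear array, is the exact worst case over all X networks with no biclique of more than $L+1$ nodes. For large $L$, the regular networks of this class approximate any given index coding problem up to scale, so linear codes can be far from optimal on them. We close with two questions.

First, Theorem \ref{thm:profile} shows that $c_1+\cdots+c_L$ channel uses suffice when the bounds $c_j$ form an arithmetic progression, and Theorem \ref{thm:fano} shows that they do not suffice for the convex sequence $(3,1,1)$. We do not know whether they suffice for every nonincreasing concave sequence of positive integers.

Second, the equivalence of Theorem \ref{thm:equiv} is approximate, and its networks are very large. They are regular, but the construction does not make them shift invariant. We do not know whether the loss of linear codes on X networks can be polynomial in $L$, or whether there is any loss for the shift invariant networks of Corollary \ref{cor:shift}.

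\begin{thebibliography}{99}
\small
\bibitem{BK} Y. Birk and T. Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.
\bibitem{MCJ} H. Maleki, V. R. Cadambe and S. A. Jafar, ``Index coding -- an interference alignment perspective,'' arXiv:1205.1483, 2012; \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014. Numbering refers to the 2012 version.
\bibitem{Jafar} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{LE} M. Langberg and M. Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. Allerton Conference}, 2011.
\bibitem{YSJG} X. Yi, H. Sun, S. A. Jafar and D. Gesbert, ``TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite,'' arXiv:1501.07870.
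\bibitem{WWCC} K. Wan, H. Wei, M. Cheng and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006, 2026.
\bibitem{CY} K. C. Chung and T. H. Yao, ``On lattices admitting unique Lagrange interpolations,'' \emph{SIAM J. Numer. Anal.}, vol. 14, no. 4, 1977.
\bibitem{RSK} K. V. Rashmi, N. B. Shah and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\bibitem{DSY} S. H. Dau, W. Song and C. Yuen, ``On the existence of MDS codes over small fields with constrained generator matrices,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{Lovett} S. Lovett, ``MDS matrices over small fields: A proof of the GM-MDS conjecture,'' in \emph{Proc. IEEE FOCS}, 2018.
\bibitem{YH} H. Yildiz and B. Hassibi, ``Optimum linear codes with support-constrained generator matrices over small fields,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.
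\bibitem{SSA} A. Sharififar, P. Sadeghi and N. Aboutorab, ``Broadcast rate requires nonlinear coding in a unicast index coding instance of size 36,'' arXiv:2102.01526, 2021.
\bibitem{LS} E. Lubetzky and U. Stav, ``Non-linear index coding outperforming the linear optimum,'' arXiv:0806.1919, 2008.
\bibitem{ESG} S. El Rouayheb, A. Sprintson and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011; arXiv:1108.2489.
\bibitem{AK} F. Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,'' \emph{Foundations and Trends in Communications and Information Theory}, vol. 14, 2018.
\end{thebibliography}
\end{document}
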